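# Deterministic pivoting beyond ranking and clustering: a Helly criterion for constrained labeling problems

Claude

*Autonomous unpublished manuscript*

Ranking, clustering and hierarchical clustering all ask for a label on every pair of elements, subject to a consistency rule on triples. Van Zuylen and Williamson gave deterministic pivoting algorithms for these three problems with hard constraints. We ask which consistency rules admit such algorithms.

We consider the rules given by an associative composition table on a finite set $\Sigma$ of labels. If the products of labels have the Helly property, we obtain a deterministic $3|\Sigma|$-approximation algorithm for the constrained problem. This covers Allen's interval algebra, boxes in any fixed dimension and the region connection calculus. We also prove a converse. For a primitive table with the amalgamation property, either the Helly property holds, or the constrained problem is NP-hard to approximate within any constant. The proof does not need a classification of these tables.

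*Key words:* Approximation Algorithm; Pivoting; Relation Algebra; Helly Property; Temporal and Spatial Reasoning; Dichotomy

## 1. Introduction.

We study the problem of making pairwise judgments consistent while changing as few of them as possible.

Suppose, for example, that a reader records for every two events in a text whether the first precedes the second, overlaps it, takes place during it, and so on. There may be no set of time intervals that agrees with all the answers, and we would like one that contradicts few of them. If each event is an instant, this is a ranking problem. If the reader only reports whether two events are the same, it is a clustering problem.

The following framework contains these examples. A *calculus* consists of a finite set $\Sigma$ of labels, a label $\mathrm{id}$, an involution $a\mapsto\bar a$ that fixes $\mathrm{id}$, and a nonempty set $a\circ b\subseteq\Sigma$ for all labels $a,b$. We extend the converse $\bar a$ and the composition $\circ$ to sets by taking unions, and require:

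- (C1) $\mathrm{id}\circ a=a\circ\mathrm{id}=\{a\}$.
- (C2) $c\in a\circ b\iff b\in\bar a\circ c\iff a\in c\circ\bar b$.
- (C3) Composition is associative.

These are the tables of the finite integral relation algebras. The axioms imply that $\overline{A\circ B}=\bar B\circ\bar A$, that $A\circ\Sigma=\Sigma\circ A=\Sigma$ for $A\ne\emptyset$, and that $A$ meets $B$ exactly when $\mathrm{id}\in A\circ\bar B$. The calculus is always fixed.

A *labeling* of a set $V$ assigns labels $\lambda_{ij}$ to ordered pairs, with $\lambda_{ii}=\mathrm{id}$ and $\lambda_{ji}=\bar\lambda_{ij}$. Distinct vertices may be related by $\mathrm{id}$. The labeling is *consistent* if $\lambda_{ik}\in\lambda_{ij}\circ\lambda_{jk}$ for all $i,j,k$.

In the *weighted labeling problem* we are given $n$ vertices and a probability distribution $w_{ij}$ on $\Sigma$ for each pair, with $w_{ji}(\bar a)=w_{ij}(a)$. We seek a consistent labeling that minimizes
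$$\sum_{\{i,j\}\subseteq V}\bigl(1-w_{ij}(\lambda_{ij})\bigr).$$
In the *unweighted* problem the input is a single labeling, and we count the changed pairs. In the *aggregation* problem, $w$ is the average of some given consistent labelings.

A *product* is a set $a_1\circ\dots\circ a_m$. A set is *convex* if it is $\Sigma$ or a nonempty intersection of products. In particular, single labels are convex. In the *constrained* problem we are also given convex sets $P_{ij}=\bar P_{ji}$, and we must have $\lambda_{ij}\in P_{ij}$.

A calculus is *Helly* if every family of pairwise intersecting products has a common label. Its *height* $h$ is the largest number of strict inclusions in a chain of convex sets, so $h\le|\Sigma|-1$. The following calculi are Helly.

| Objects | Labels | Height at most |
|---|---|---|
| rankings with ties | $<,=,>$ | 1 |
| clusterings | same, different | 1 |
| elements of a finite group | the quotient $g_i^{-1}g_j$ | 1 |
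| preorders | $<,=,>$, incomparable | 2 |
| $M$-level hierarchies | $0,\dots,M$ | $M$ |
| integer pseudometrics bounded by $M$ | $0,\dots,M$ | $M$ |
| time intervals [2] | Allen's 13 relations | 4 |
| axis-parallel boxes in $\mathbb R^d$ | an Allen relation on each axis | $4d$ |
| regions (RCC8) | 8 topological relations | 7 |

In the first three rows the convex sets are the singletons and $\Sigma$. Preorders add the sets $\{<,\text{incomparable}\}$ and $\{>,\text{incomparable}\}$. In the next two rows the convex sets are intervals of integers. For time intervals and regions the Helly property is proved by Long and Li [18]. A convex set of Allen relations is specified by fixing some of the four comparisons between endpoints, which gives $h\le4$. Direct products of calculi preserve the Helly property, and their heights add.

### 1.1 Related work.

Ailon, Charikar and Newman [1] introduced randomized pivoting for ranking and clustering. Van Zuylen and Williamson [23] chose the pivots deterministically by comparing costs with budgets. They obtained a factor of 3 for constrained ranking and clustering with probability weights, and a factor of $M+2$ for constrained hierarchical clustering with $\ell_1$ error. Our pivot rule, our use of a linear program and our treatment of constraints follow their approach.

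Much more is now known for individual problems. Unconstrained ranking has an approximation scheme [14]. For recent ratios in correlation clustering, with and without constraints, see [5, 11].

Cohen-Addad, Fan, Lee and de Mesmay [7] repair a metric by clipping each distance to the range allowed by the pivot. They show that this creates no new violated triangles, and they bound the number of times a pair changes. Our analysis has the same two steps. Fan [10] recently obtained a constant factor for arbitrary metrics. We do not improve any of these specialized ratios.

If judgments may be missing, our problem contains feedback arc set in general graphs. Dabrowski et al. [8] study the parameterized complexity of this version for intervals. Anand, Lee and Sharma [3] approximate constraint problems on complete instances over finite domains.

The Helly property has been used to decide consistency [18]. Lemmas 2.1 and 2.2 are versions of facts from that literature. On finite domains, Dalmau, Krokhin and Manokaran [9] show that a near-unanimity operation is necessary for a constant factor, and Lemma 4.1 adapts their idea. Lemma 4.2 has a precedent in the connection between near-unanimity operations and connectivity of homomorphisms [17].

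### 1.2 Our results.

A calculus *amalgamates* if any two consistent labelings of $X\cup\{y\}$ and $X\cup\{z\}$ that agree on $X$ have a common consistent extension. Every Helly calculus amalgamates, because the products $\lambda_{yx}\circ\lambda_{xz}$ intersect pairwise. A calculus is *primitive* if $\{\mathrm{id}\}$ and $\Sigma$ are the only sets that contain $\mathrm{id}$ and are closed under converse and composition. In other words, the labels define no nontrivial equivalence relation.

**Theorem 1.1**

*(i) For every Helly calculus, the constrained weighted labeling problem has a deterministic $3(h+1)$-approximation algorithm.*

*(ii) For every primitive amalgamating calculus that is not Helly, the constrained problem is NP-hard to approximate within any constant. This holds for unweighted inputs in which every constraint prescribes a single label.*

Part (i) gives factors of 15 for time intervals, $12d+3$ for boxes and 24 for regions. We know of no earlier constant factor for these problems.

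For an example in (ii), take a dense set of points of $\mathbb R/\mathbb Z$, no two of which differ by a multiple of $1/q$, where $q\ge3$. Label distinct points $x,y$ by the sector $\lfloor q(y-x)\rfloor \bmod q$. This calculus of directions is primitive. It amalgamates because finitely many pairwise intersecting open arcs of length $1/q$ share a point. The $q$ products that omit exactly one sector violate the Helly property.

In Section 2 we give a pivoting algorithm that works on sets of labels. In Section 3 we combine it with a linear program to prove (i), and we obtain a factor below 2 for aggregation. In Section 4 we prove (ii), and we exhibit a calculus that is hard even without constraints. We do not settle (ii) for imprimitive calculi, and we do not classify the unconstrained problem.

## 2. A simple pivoting algorithm.

In this section and the next, the calculus is Helly.

**Lemma 2.1** *(a) Pairwise intersecting convex sets have a common label. (b) Converses and compositions of convex sets are convex. (c) If $A,B,B'$ are convex and $B$ meets $B'$, then $A\circ(B\cap B')=(A\circ B)\cap(A\circ B')$, and likewise with $A$ on the right.*

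*Proof.* For (a), apply the Helly property to the defining products.

For (b), converses and compositions with $\Sigma$ are immediate. Let $A=\bigcap_s A_s$ and $B=\bigcap_t B_t$ be intersections of products. We claim that $A\circ B=\bigcap_{s,t}A_s\circ B_t$. Let $c$ belong to the right side. By (C2), the products $A_s$ and $c\circ\bar B_t$ intersect pairwise, so they share a label $a\in A$. Then $\bar a\circ c$ meets every $B_t$, and hence meets $B$. Thus $c\in A\circ B$. The other inclusion is clear.

For (c), let $c$ belong to the right side. The convex set $\bar A\circ c$ meets $B$ and $B'$, so it meets $B\cap B'$ by (a). Hence $c$ belongs to the left side. Taking converses gives the other identity. □

A *table* $T$ assigns a convex set $T_{ij}$ to each ordered pair, with $T_{ii}=\{\mathrm{id}\}$ and $T_{ji}=\bar T_{ij}$. A triple $(i,j,k)$ is *bad* if
$$T_{ik}\not\subseteq T_{ij}\circ T_{jk}.$$
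A triple with a repeated vertex is never bad. We identify $(i,j,k)$ with $(k,j,i)$, since one is bad exactly when the other is.

**Lemma 2.2** *Given a table with no bad triple, we can find a consistent labeling with $\lambda_{ij}\in T_{ij}$ for all $i,j$ in $O(n^3)$ time.*

*Proof.* Suppose that $\lambda$ has been chosen on $X$, and let $z\notin X$. For $y\in X$ we maintain a convex set $D_y$, initially $T_{yz}$, such that
$$\lambda_{yy'}\in D_y\circ\bar D_{y'}\qquad\text{for all }y,y'\in X.\tag{1}$$
Consider each $x\in X$ in turn. The sets $\lambda_{xy}\circ D_y$ for $y\in X$ intersect pairwise, since
$$\mathrm{id}\in\lambda_{xy}\circ\lambda_{yy'}\circ\lambda_{y'x}\subseteq\lambda_{xy}\circ D_y\circ\bar D_{y'}\circ\lambda_{y'x}.$$
Choose a common label $a$. The case $y=x$ shows that $a\in D_x$. By (C2), replacing $D_x$ by $\{a\}$ preserves (1). When all the sets are singletons, (1) says that they extend $\lambda$ consistently to $z$. □

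We now describe how a pivot $p$ changes a table. Call a convex set $A$ *$p$-safe for $(i,j)$* if
$$T_{pj}\subseteq T_{pi}\circ A\qquad\text{and}\qquad T_{ip}\subseteq A\circ T_{jp}.$$
The set $\Sigma$ is safe. By Lemma 2.1(c), so is any nonempty intersection of safe sets. Hence $T_{ij}$ has a smallest safe superset $K_{ij}$. The set $U_{ij}=T_{ip}\circ T_{pj}$ is also safe, and by (C2) it meets every safe set. *Pivoting on $p$* replaces $T$ by the table
$$T'_{ij}=K_{ij}\cap U_{ij}.$$
Thus each entry is first relaxed until it does not restrict the entries of the pivot, and is then restricted by them.

We say that $p$ *loosens* $\{i,j\}$ if $(p,i,j)$ or $(i,j,p)$ is bad, and that it *tightens* $\{i,j\}$ if $(i,p,j)$ is bad. If the pair is not loosened, then $T'_{ij}\subseteq T_{ij}$. If it is not tightened, then $T'_{ij}\supseteq T_{ij}$.

The following rule is immediate from associativity. If $A$ is safe for $(i,j)$ and $B$ is safe for $(j,k)$, then
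$$A\circ B\text{ is safe for }(i,k),\qquad U_{ik}\subseteq U_{ij}\circ B,\qquad U_{ik}\subseteq A\circ U_{jk}.\tag{2}$$

**Lemma 2.3** *After pivoting on $p$, no bad triple contains $p$, and every bad triple was bad before.*

*Proof.* The first statement holds because $T'_{ij}$ is safe and lies in $U_{ij}$, and the entries of $p$ do not change.

Suppose that $T_{ik}\subseteq T_{ij}\circ T_{jk}$. By Lemma 2.1(c),
$$T'_{ij}\circ T'_{jk}=(K_{ij}\circ K_{jk})\cap(K_{ij}\circ U_{jk})\cap(U_{ij}\circ K_{jk})\cap(U_{ij}\circ U_{jk}).$$
By (2), the first set on the right is a safe superset of $T_{ik}$, so it contains $K_{ik}$. The other three contain $U_{ik}$. Hence the intersection contains $T'_{ik}$. □

> **Helly-Pivot**$(T)$
>
> While some vertex has not been a pivot:
> &emsp;pick such a vertex $p$ and pivot on it.
>
> Return the labeling given by Lemma 2.2.

The next theorem gives a way of choosing the pivots. The number $g_{ij}$ is a penalty for leaving the initial entry of the unordered pair $\{i,j\}$.

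**Theorem 2.1** *Let $T$ be a table, $Q$ a set of pairs, and $g_{ij},\beta\ge0$. Suppose that every bad triple $(i,j,k)$ satisfies*

*(i) $\{i,k\}\in Q$, and*

*(ii) $g_{ij}+g_{jk}\le\beta$.*

*If Helly-Pivot always picks a pivot that maximizes*
$$\beta\cdot|\{\text{pairs tightened by }p\}|-\sum_{\{i,j\}\text{ loosened by }p}g_{ij},\tag{3}$$
*then it returns a consistent labeling with $\sum_{\{i,j\}:\lambda_{ij}\notin T_{ij}}g_{ij}\le\beta h|Q|$. It can be implemented in $O(n^3)$ time.*

*Proof.* By Lemma 2.3, the two conditions hold throughout, and no bad triple remains at the end.

Sum (3) over all vertices $p$ in some iteration. Each bad triple $(i,j,k)$ contributes $\beta$ to the first term, for $p=j$. Every loosening is caused by a bad triple, and $(i,j,k)$ causes only the loosening of $\{j,k\}$ by $i$ and of $\{i,j\}$ by $k$. By (ii), the sum is nonnegative. Earlier pivots contribute zero, so (3) is nonnegative for the pivot we choose.

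Next we show that each pair is tightened at most $h$ times. Once $p$ has been a pivot, it lies in no bad triple. Its entries therefore stay fixed, and $T_{ij}\subseteq T_{ip}\circ T_{pj}$ from then on. Let $F_{ij}$ be the intersection of these sets over the earlier pivots, with $F_{ij}=\Sigma$ initially. It is convex and contains the current entry $T_{ij}$. If a pivot tightens $\{i,j\}$, then $T_{ij}\not\subseteq U_{ij}$, so $F_{ij}$ shrinks strictly. This can happen at most $h$ times.

By (i), there are at most $h|Q|$ tightenings in all. The total penalty of the loosened pairs is therefore at most $\beta h|Q|$. A pair that is never loosened receives a label from its initial entry.

Between tightenings an entry can only grow, so it changes $O(h^2)$ times. After each change we update the bad triples and the values (3) in $O(n)$ time. The total time is $O(n^3)$. □

### 2.1 Unweighted problems.

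Given a labeling, let $\tau$ be the least size of a set of pairs that contains a side of every inconsistent triangle. Clearly $\tau\le OPT$.

**Theorem 2.2** *For the unweighted problem, $OPT\le(2h+1)\tau$. There is a deterministic combinatorial $3(2h+1)$-approximation algorithm that runs in $O(n^3)$ time.*

*Proof.* Let $Q$ contain a side of every inconsistent triangle. Put $T_{ij}=\Sigma$ on $Q$, and let $T_{ij}$ consist of the input label elsewhere. If $(i,j,k)$ is bad, then neither $\{i,j\}$ nor $\{j,k\}$ is in $Q$, so $\{i,k\}$ is. Theorem 2.1 with $g=1$ and $\beta=2$ gives a solution of cost at most $|Q|+2h|Q|$.

For the algorithm, let $Q$ consist of the sides of a maximal family of inconsistent triangles with no common sides. Then $|Q|\le3\tau$. □

**Remark 2.1** The ratio $OPT/\tau$ can be $h/2$. Take the direct product of $h$ clustering calculi, with $h$ odd, and vertices $u_s,v_s$ for $0\le s\le h$. Properly color the edges of the complete graph on $\{0,\dots,h\}$ with the $h$ coordinates. For $s<t$, label $u_su_t$, $u_tv_s$ and $v_sv_t$ "same" in the coordinate of $st$. Everything else is labeled "different". The $h+1$ pairs $u_sv_s$ meet all inconsistent triangles, but each of the $\binom{h+1}2$ cycles $u_su_tv_sv_t$ needs its own change.

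## 3. Constrained problems.

The following linear program has a probability distribution $\mu_{ij}$ on $\Sigma$ for each ordered pair, with $\mu_{ii}(\mathrm{id})=1$ and $\mu_{ji}(\bar a)=\mu_{ij}(a)$:
$$
(LP)\qquad
\begin{array}{lll}
\min & \displaystyle\sum_{\{i,j\}\subseteq V}\Bigl(1-\sum_{a}w_{ij}(a)\mu_{ij}(a)\Bigr)\\
\text{s.t.} & \mu_{ik}(A\circ B)\ge\mu_{ij}(A)+\mu_{jk}(B)-1 & \text{for all } i,j,k\text{ and convex }A,B,\\
& \mu_{ij}(P_{ij})=1 & \text{for all } i\ne j.
\end{array}
$$
Every feasible labeling gives a solution of the same cost. Given a feasible $\mu$, define
$$T_{ij}=\bigcap\{A\text{ convex}:\mu_{ij}(A)>\tfrac23\},\qquad x_{ij}=1-\max_a\mu_{ij}(a),\qquad Q=\{\{i,j\}:x_{ij}\ge\tfrac13\}.$$
The sets defining $T_{ij}$ intersect pairwise, so $T$ is a table. Outside $Q$, the entry $T_{ij}$ consists of the one label of probability more than $2/3$.

**Lemma 3.1** *Every bad triple $(i,j,k)$ of $T$ has $\{i,k\}\in Q$ and $x_{ij}+x_{jk}\ge1/3$.*

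*Proof.* By Lemma 2.1(c), $T_{ij}\circ T_{jk}$ is an intersection of sets $A\circ B$ with $\mu_{ij}(A),\mu_{jk}(B)>2/3$. Each has $\mu_{ik}(A\circ B)>1/3$. If $\{i,k\}\notin Q$, each of them contains the label in $T_{ik}$, and the triple is not bad.

If $x_{ij}+x_{jk}<1/3$, then $T_{ij}=\{a\}$ and $T_{jk}=\{b\}$ with $\mu_{ik}(a\circ b)>2/3$. So $T_{ik}\subseteq a\circ b$, and again the triple is not bad. □

**Lemma 3.2** *For any choice of pivots, Helly-Pivot$(T)$ returns a labeling with $\lambda_{ij}\in P_{ij}$ for all $i\ne j$.*

*Proof.* We maintain that, for all $i\ne j$ and all $q$,
$$T_{ij}\subseteq P_{ij}\qquad\text{and}\qquad T_{qj}\subseteq T_{qi}\circ P_{ij}.\tag{4}$$
Initially the first inclusion is clear. For the second, $T_{qi}\circ P_{ij}$ is the intersection of the sets $A\circ P_{ij}$ with $\mu_{qi}(A)>2/3$. Each of these has $\mu_{qj}(A\circ P_{ij})>2/3$, so it contains $T_{qj}$.

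Now pivot on $p$. Applying (4) to $(i,j)$ and $(j,i)$ shows that $P_{ij}$ is a $p$-safe superset of $T_{ij}$. Hence $T'_{ij}\subseteq K_{ij}\subseteq P_{ij}$. Moreover,
$$T'_{qi}\circ P_{ij}=(K_{qi}\circ P_{ij})\cap(U_{qi}\circ P_{ij}).$$
By (2) and (4), the first set on the right is a safe superset of $T_{qj}$, and the second contains $U_{qj}$. So their intersection contains $T'_{qj}$. □

*Proof of Theorem 1.1(i).* If $(LP)$ is infeasible, so is the instance. Otherwise let $\mu$ be optimal, and let $c_{ij}$ be the contribution of $\{i,j\}$ to its value $LP$. Then $c_{ij}\ge x_{ij}$, so $|Q|\le3LP$.

Put $g_{ij}=\max\{0,1-3x_{ij}\}$. By Lemma 3.1, every bad triple has $g_{ij}+g_{jk}\le1$. We apply Theorem 2.1 with $\beta=1$. The output $\lambda$ is feasible by Lemma 3.2, and there are three kinds of pairs.

- A pair in $Q$ costs at most $1\le3c_{ij}$.
- A pair outside $Q$ with $\lambda_{ij}\in T_{ij}$ has $\mu_{ij}(\lambda_{ij})>2/3$, so it costs at most $\frac32c_{ij}$.
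- Any other pair has $\lambda_{ij}\notin T_{ij}$ and costs at most $1\le g_{ij}+3c_{ij}$.

The total is at most $3LP+h|Q|\le3(h+1)LP$. □

**Remark 3.1** The proofs also apply to any larger family of nonempty sets that is closed under nonempty intersections and satisfies Lemma 2.1. The height is then that of the larger family. For hierarchies we may take all intervals of $\{0,\dots,M\}$, which allows the lower and upper bounds considered in [23].

For aggregation, the best input labeling is a 2-approximation. As in [1, 23], we can combine it with pivoting to do better.

**Corollary 3.1** *The aggregation problem has a deterministic combinatorial $\bigl(2-\frac1{18h+7}\bigr)$-approximation algorithm. Its output obeys every convex constraint that all the inputs obey.*

*Proof.* The vector $\mu=w$ is feasible for $(LP)$ with all such constraints, and $L=\sum x_{ij}$ is at most $OPT$. Theorem 2.1 with $g=1$ and $\beta=2$ gives a labeling of cost at most $L+(2h+\frac23)|Q|$. The average cost of an input labeling is
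$$\sum_{\{i,j\}}\Bigl(1-\sum_aw_{ij}(a)^2\Bigr)\le\sum_{\{i,j\}}(2x_{ij}-x_{ij}^2)\le2L-\tfrac19|Q|.$$
Return the best of these labelings. Averaging the two bounds with weights $1$ and $18h+6$ gives the result. □

## 4. Necessity of the Helly property.

An amalgamating calculus has a Fraïssé limit, also called a normal representation [12]. This is a countable set $\Omega$ with a consistent labeling in which $\mathrm{id}$ is equality. We use the following standard properties.

- Every finite consistent labeling is induced by a map into $\Omega$, and $\circ$ describes composition of relations on $\Omega$.
- Every label-preserving bijection between finite subsets of $\Omega$ extends to an automorphism.
- Every consistent extension of a finite subset by one vertex is realized by a point of $\Omega$.

A *sphere* is the set of points that have a given label from a given point, its center. The third property implies that finitely many pairwise intersecting spheres have a common point.

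A *network* is a finite graph with a label on each edge, which is replaced by its converse when the edge is reversed. Some vertices may be *pinned* to points of $\Omega$. A *solution* is a map into $\Omega$ that respects the labels and the pins. A network is *critical* if it has no solution, but has one whenever any single pin is released.

We say that the calculus has *few pins* if, for every finite $F\subseteq\Omega$, there is a bound $k(F)$ on the number of pins in a critical network pinned to points of $F$. In that case, an unsolvable network pinned to points of $F$ remains unsolvable when we keep only a suitable set of at most $k(F)$ pins.

### 4.1 Calculi with many pins.

We use the following form of the hardness of covering [4, 19]. For every $\rho$ there is an $r$ such that, given a hypergraph with edges of size at most $r$ and an integer $K\ge1$, it is NP-hard to distinguish these cases:

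- (Yes) Some set of $K$ vertices meets every edge exactly once.
- (No) Every set that meets all edges has more than $\rho K$ vertices.

We recall why $r$ is a constant. Start from label cover on a regular bipartite graph with $K$ vertices, perfect completeness, constant alphabets and soundness below $1/\rho^2$ [21]. For each constraint $\pi$ between $v$ and $v'$ and each set $S$ of values for $v'$, take the edge $\{(v,a):\pi(a)\in S\}\cup\{(v',b):b\notin S\}$. A satisfying assignment meets each edge once. A set that meets all edges gives lists of values such that every constraint has a satisfying pair. If its size is at most $\rho K$, choosing at random from the lists satisfies an expected fraction of at least $1/\rho^2$, by convexity.

**Lemma 4.1** *If an amalgamating calculus does not have few pins, then the hardness statement of Theorem 1.1(ii) holds for it.*

*Proof.* Fix a set $F$ for which there is no bound, and fix $\rho$ and $r$ as above. In a critical network with enough pins, we can find pins $x_1,\dots,x_r$ at the same point $u$ with the following property. The solutions obtained by releasing them one at a time send the released vertices to points with the same labels to $F$. After applying automorphisms that fix $F$, these are all the same point $t$.

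Release $x_1,\dots,x_r$ and call them *ports*. The resulting gadget has no solution with every port at $u$. For each port, it has a solution with that port at $t$ and the others at $u$. We obtain gadgets with fewer ports by pinning some of them to $u$ again.

Given a hypergraph, take the points of $F$ and a separate gadget for each edge. Let $m$ be the number of these vertices. Add $m$ copies of each hypergraph vertex. Finally add $Z$ copies of $u$, where $Z$ is the square of the number of vertices so far.

The hard constraints prescribe the labels within $F$ and on the gadget edges. They also prescribe $\mathrm{id}$ between copies of the same vertex, between each pin and its point, and between each port and its hypergraph vertex. The input label of every pair is $\mathrm{id}$.

In the Yes case, send the $K$ chosen vertices to $t$ and the others to $u$, and solve the gadgets. The cost is at most $Z+Z(m+Km)\le3KmZ$.

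In the No case, any feasible labeling is induced by a map into $\Omega$ that is the identity on $F$. The hypergraph vertices not sent to $u$ meet every edge, so the cost exceeds $\rho KmZ$. Since $\rho$ is arbitrary, the result follows. □

### 4.2 Calculi with few pins.

In this subsection we suppose that the calculus is primitive, amalgamates, has few pins, and is not Helly. We derive a contradiction, which completes the proof of Theorem 1.1(ii).

We first show that solutions of a tree can be changed gradually into each other. We then use amalgamation to move the pins of an unsolvable network far apart, which leaves room to interpolate between solutions.

**Lemma 4.2** *Consider a tree with no pins and no edge labeled $\mathrm{id}$. Any two of its solutions are joined by a sequence of solutions in which each step changes at most one vertex.*

*Proof.* Let $c\ne\mathrm{id}$. We first show that $(c\circ\bar c)^D=\Sigma$ for some $D$. Otherwise primitivity gives $c\circ\bar c=\{\mathrm{id}\}$. Then $\bar c\circ c$ is closed under converse and composition. It is not $\Sigma$, because $c\circ(\bar c\circ c)\circ\bar c=\{\mathrm{id}\}$. So it too equals $\{\mathrm{id}\}$.

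The labels $a$ with $a\circ\bar a=\bar a\circ a=\{\mathrm{id}\}$ are closed under converse and composition, and they include $c$. By primitivity they include all labels. Every product $A$ then has $A\circ\bar A=\{\mathrm{id}\}$, so it is a singleton. This makes the calculus Helly, contrary to assumption.

Next, let $Y$ be an intersection of finitely many spheres, and let $y,y'\in Y$. We claim that there is a sequence in $Y$ from $y$ to $y'$ in which consecutive points have a common $c$-neighbor.

Form a network on vertices $y_0,\dots,y_N$. Give each consecutive pair a new common $c$-neighbor, and pin the two ends to $y$ and $y'$. Force each $y_j$ into $Y$ by attaching its own leaves, pinned to the centers of the spheres. The set $F$ of points used by the pins does not depend on $N$.

If $N$ is large and at most $k(F)$ pins are kept, some $D$ consecutive interior vertices $y_j$ have no pinned leaves. We obtain a solution by staying at $y$ before these vertices, moving to $y'$ along them, and staying at $y'$ afterwards. Hence the full network is solvable, which proves the claim.

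Now use induction on the tree. A single vertex is trivial. Otherwise remove a leaf $\ell$, attached to $v$ with label $c$, and take a sequence for the smaller tree. When a step changes $v$, the values allowed for $v$ by its other neighbors form an intersection of spheres. Subdivide that step using the claim. Before each of the smaller steps, move $\ell$ to the common $c$-neighbor. At the end, move $\ell$ to its required value. □

Since the calculus is not Helly, there are pairwise intersecting products $A_1,\dots,A_r$ with no common label. None of them is $\{\mathrm{id}\}$, so we can write them without the factor $\mathrm{id}$. Let $S$ be the tree with a center and $r$ legs, where the $i$th leg spells out $A_i$ from its leaf to the center. Fix $u\in\Omega$. No solution of $S$ sends all leaves to $u$, but for any two leaves there is a solution that sends both to $u$.

A *lift* is a network with a label-preserving graph homomorphism to $S$, in which each pin has degree one, is pinned to $u$, and is mapped to a leaf. Critical lifts exist: pin all leaves of $S$ and release pins as long as the network stays unsolvable. Let $m\le k(\{u\})$ be the largest number of pins in a critical lift. The pins of a critical lift lie in one component, and we discard all other components.

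**Lemma 4.3** *Let $G$ be a critical lift with $m$ pins, and let $x$ be one of them. There is a critical lift $G'$ whose pins correspond bijectively to those of $G$, such that no distance between pins decreases, and at most one other pin keeps its distance from $x$.*

*Proof.* To *split* an unpinned vertex, replace it by one copy for each set of one or two of its edges. The copy has just those edges. Splitting preserves unsolvability. Indeed, a solution of the new network shows that the spheres prescribed by the neighbors intersect pairwise. They then have a common point, which can serve as the value of the original vertex.

Divide $G$ into layers by distance from $x$. Since $G$ maps to a tree, it is bipartite, so every edge joins consecutive layers. Split all unpinned vertices, one layer at a time, starting with the farthest. Then replace each pin by one pinned copy for each of its edges. The result is an unsolvable lift with a homomorphism to $G$. Release pins until it is critical, and call the result $G'$.

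Every pin of $G$ still has a pinned copy. Otherwise a solution of $G$ with that pin released would give a solution of $G'$. By the maximality of $m$, it has exactly one. Since $G'$ maps to $G$, distances between pins do not decrease.

Assign each copy to the layer of its original. A copy made by splitting has at most two edges when it is created. Later splits can duplicate only its edges to the preceding layer. Hence a copy with an edge to the preceding layer has at most one edge to the next layer. Copies of pins have degree one.

It follows that there is only one maximal path from the pinned copy of $x$ that moves to the next layer at every step. This path contains at most one other pin. Any pin that keeps its distance from $x$ must lie on it. □

*Proof of Theorem 1.1(ii).* Apply Lemma 4.3 repeatedly, taking the $m$ pins in cyclic order. Call two pins *close* if their distance stays bounded. This is an equivalence relation. Bounded distances are eventually constant, so by Lemma 4.3 each class has at most two pins.

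Fix a solution $s^*$ of the unpinned tree $S$. For each class $C$, choose a solution $s^C_0$ of $S$ that sends the images of the pins in $C$ to $u$. By Lemma 4.2, there is a sequence $s^C_0,s^C_1,\dots,s^C_N=s^*$ that changes at most one vertex at a time. We may use the same $N$ for every class.

Take a lift so late in the process that pins in different classes are at distance more than $2N+1$. Let $\pi$ be its map to $S$. If a vertex $v$ is at distance $d\le N$ from a class $C$, give it the value $s^C_d(\pi(v))$. Give every other vertex the value $s^*(\pi(v))$.

This assignment respects the pins. The two ends of an edge take their values from solutions of $S$ that differ in at most one vertex. One of these solutions therefore agrees with the assignment at both ends, and the edge is satisfied. We have solved a critical network, which is a contradiction.

So a primitive amalgamating calculus that is not Helly does not have few pins, and Lemma 4.1 applies. □

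### 4.3 A hard unconstrained problem.

The axioms (C1)–(C3) alone are not enough even when there are no constraints. Recall that Min-UnCut asks for the least number of edges whose deletion makes a graph bipartite. Its value cannot be approximated within any constant under the Unique Games Conjecture [15, 16]. The recent preprint [20] states the corresponding NP-hardness result.

**Theorem 4.1** *There is a calculus with seven labels for which a $\rho$-approximation algorithm for the unweighted, unconstrained problem approximates the value of Min-UnCut within $2\rho$.*

*Proof.* Take the self-converse labels $\mathrm{id},0,1,e,f,\alpha,\beta$. A triangle with a side $\mathrm{id}$ is allowed when its other two sides agree. All other triangles are allowed, except those with labels $(0,0,e)$, $(1,1,e)$, or $(\alpha,\beta,c)$ with $c\notin\{0,1\}$.

Conditions (C1) and (C2) are clear. Consider compositions of two labels other than $\mathrm{id}$. Each contains $0$ or $1$, and each contains $f$ except for $\alpha\circ\beta=\beta\circ\alpha=\{0,1\}$. So any two of them intersect. Now $d\in(a\circ b)\circ c$ exactly when $a\circ b$ meets $d\circ c$, and $d\in a\circ(b\circ c)$ exactly when $b\circ c$ meets $a\circ d$. This proves (C3) when none of the four labels is $\mathrm{id}$. The remaining cases follow from (C1) and (C2).

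Take a graph with $m$ vertices and Min-UnCut value $\nu\ge1$. Replace each vertex by $m$ copies, and call the resulting set $X$. Add a vertex $s$ and a set $H$ of $m^4$ vertices. Use the label $e$ between copies of adjacent vertices, $\alpha$ between $H$ and $X$, $\beta$ between $H$ and $s$, and $f$ elsewhere.

Label the pairs between $s$ and $X$ by $0$ and $1$ according to an optimal cut, and change $e$ to $f$ on the copies of uncut edges. The result is consistent and costs $m^2(\nu+1)$.

Conversely, a solution of cost below $m^4$ leaves all pairs between some vertex of $H$ and $X\cup\{s\}$ unchanged. The labels at $s$ then color $X$ with $0$ and $1$, and every monochromatic pair labeled $e$ has been changed. Choosing one copy of each vertex at random shows that there are at least $m^2\nu$ such pairs. Since $m^4\ge m^2\nu$, we obtain $m^2\nu\le OPT\le2m^2\nu$. □
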